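# The Sample Complexity of Income-Lipschitz Demand Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A demand function is *rational* if it maximizes a monotone, concave, continuous utility over each budget set. Beigman and Vohra bounded the fat shattering dimension of $L$-income-Lipschitz demands for $d$ goods by $(L/\gamma)^d$ and deduced that these demands are learnable. Their argument makes no use of rationality, and they asked whether rationality gives a better bound.

We show that it replaces $L$ by $\sqrt L$, and that no further gain is possible. For every fixed $d\ge2$ the fat shattering dimension is $\Theta((\sqrt L/\gamma)^d)$. The distribution free sample complexity for mean square error $\varepsilon$ and confidence $1-\delta$ is $\Theta((L/\varepsilon)^{d/2}+\varepsilon^{-1}\log(1/\delta))$, and every rule that returns a consistent member of the class attains it. We also determine both quantities for Hölder demands, where rationality improves the exponent of $1/\varepsilon$.

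## 1. INTRODUCTION

An economist who forecasts demand at a new price usually relies on two assumptions. One is statistical: similar budgets lead to similar purchases. The other is economic: purchases maximize a utility. Afriat [2] characterized the finite data sets that are compatible with the second assumption, and Varian [14] used the characterization to rule out candidate forecasts. Given that demand is already assumed to be stable, how many observations does utility maximization save?

Beigman and Vohra [5, 6] formulated demand forecasting as a PAC learning problem. They showed that rationality alone does not suffice for learning, while a Lipschitz condition does. For a fixed number $d$ of goods, Theorems 11 and 12 of [6] give the sample complexity bound
$$O\Big(\varepsilon^{-2}\big((L/\varepsilon)^d\log^2(1/\varepsilon)+\log(1/\delta)\big)\Big).$$
Section 8 of that paper asks whether monotonicity and concavity of the utility can improve it.

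Part of this bound can be removed with no economics. At fixed confidence, nearest neighbor regression needs $O((L^2/\varepsilon)^{d/2})$ noiseless observations (see [11] for this type of analysis), and this is the right order for unrestricted Lipschitz maps. Our main result, Theorem 10, is that for rational demands the right order is
$$(L/\varepsilon)^{d/2}+\varepsilon^{-1}\log(1/\delta).$$
Thus rationality saves a further factor $L^{d/2}$. The upper and lower bounds match without logarithmic factors, on the whole price domain of [6] and with no assumption on the price distribution. For Hölder demands of order $\nu<1$, the exponent of $1/\varepsilon$ drops from $d/(2\nu)$ to $d(1+\nu)/(4\nu)$.

Work following [5] has taken several directions. Zadimoghaddam and Roth [15] and Balcan et al. [4] obtain efficient algorithms by restricting the utility to linear, separable or similar families. Kübler, Malhotra and Polemarchakis [10] study the convergence of revealed preference forecasts as observations accumulate. Closest to our setting, Gauthier, Malhotra and Troccoli Moretti [8] apply the bound of Beigman and Vohra to the power of revealed preference tests, and observe that its proof is only a packing argument. We know of no earlier distribution free bound for this class that improves on unrestricted Lipschitz regression.

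Our upper bound compares the cost of reaching a utility level under two nearby rations of one good. These costs are the restricted expenditure functions of rationing theory [12]. They are concave in $d-2$ relative prices and increase with the level. We approximate them locally by Bronshtein's theorem [7]. To count the local pieces, we adapt to a monotone family of functions the primal and polar volume argument that Arya, Arya, da Fonseca and Mount [3] gave for a single convex body.

## 2. DEMAND AND RATIONALITY

We use the model of [6]. There are $d\ge2$ goods, income is $1$, and prices lie in $\Gamma=(1,\infty)^d$. We always write $q_i=1/p_i$, and set $d_P(p,p')=\|q-q'\|_\infty$. The budget set is $B(p)=\{x\in\mathbb R^d_+:p\cdot x\le1\}$.

A function $f:\Gamma\to\mathbb R_+^d$ is *rational* if there is a continuous, concave, nondecreasing $u:\mathbb R^d_+\to\mathbb R$ whose unique maximizer on $B(p)$ is $f(p)$ for every $p\in\Gamma$. Monotonicity and uniqueness give $p\cdot f(p)=1$, so $0\le f_i(p)\le q_i<1$.

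**DEFINITION 1.** *For $L\ge1$ and $0<\nu\le1$, let $\mathcal C$ be the class of rational demands with*
$$\|f(p)-f(p')\|_\infty\le L\,d_P(p,p')^\nu\qquad(p,p'\in\Gamma).\tag{1}$$

The case $\nu=1$ is the $L$-income-Lipschitz class. For $0<\gamma\le1$ put
$$\rho(\gamma)=(\gamma/L)^{1/\nu}\le\gamma,\qquad D(\gamma)=(\gamma\rho(\gamma))^{-d/2}.$$
A price change of size $\rho(\gamma)$ changes demand by at most $\gamma$. When $\nu=1$ we have $D(\gamma)=(\sqrt L/\gamma)^d$.

Throughout, $c$ and $C$ are positive constants depending only on $d$ and $\nu$, and their values may change. Multiplying $\gamma$ by a constant changes $D(\gamma)$ by a constant factor. The Euclidean norm is $|\cdot|$.

## 3. REVEALED PREFERENCE

Rationality enters the upper bounds through two lemmas.

### 3.1 Rationing One Good

A rationed consumer gains when the ration moves toward her demand.

**LEMMA 1.** *Let $f\in\mathcal C$ have utility $u$, let $0<\gamma\le1/4$ and $\rho=\rho(\gamma)$. There is $\zeta>0$ with the following property. Suppose $q\in[\rho,1-\rho]^d$, $x\in B(p)$, and $s$ lies in the closed interval between $x_d$ and $f_d(p)$, with $|s-x_d|=\gamma$. Then some $x'\in B(p)$ has $x'_d=s$ and $u(x')\ge u(x)+\zeta$.*

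*Proof:* The pairs $(p,x)$ with $q\in[\rho,1-\rho]^d$, $x\in B(p)$ and $|x_d-f_d(p)|\ge\gamma$ form a compact set. On it $u(f(p))-u(x)$ is continuous and positive, hence at least some $\zeta_0>0$. Take $x'$ on the segment from $x$ to $f(p)$ with $x'_d=s$. It puts weight at least $\gamma$ on $f(p)$, so concavity gives the claim with $\zeta=\gamma\zeta_0$. $\square$

### 3.2 Two Goods

For $d=2$ a weak form of the weak axiom suffices. Let $\mathcal W\supset\mathcal C$ consist of the maps $g:\Gamma\to\mathbb R^2_+$ that satisfy (1) and $p\cdot g(p)=1$, and for which $p\cdot g(p')<1$ and $p'\cdot g(p)<1$ never hold together. By the Arzelà–Ascoli theorem, $\mathcal W$ is compact in the supremum norm.

**LEMMA 2.** *Let $d=2$, and fix a good $i$ and a sign $\iota\in\{\pm1\}$. Suppose finitely many prices $p^k$, numbers $s_k$, margins $\gamma_k\in(0,1]$ and functions $g^k\in\mathcal W$ satisfy*
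$$\iota\,(g^k_i(p^k)-s_k)\ge\gamma_k,\qquad \iota\,(g^l_i(p^k)-s_k)\le-\gamma_k\quad(l\ne k).$$
*Then $\sum_k1/D(\gamma_k)\le C$.*

*Proof:* We may assume that $i=1$ and that there are at least two indices. Let $\rho_k=\rho(\gamma_k/2)$. If $|s-s_k|<\gamma_k/2$ and $d_P(p,p^k)<\rho_k$, then
$$\iota\,(g^k_1(p)-s)>0>\iota\,(g^l_1(p)-s)\qquad(l\neq k).\tag{2}$$
In particular $0<s<q_1$. The budget line of $p$ passes through $(s,\xi^2)$, where $\xi=\sqrt{q_2\beta}$ and $\beta=1-s/q_1$. Let $R_k\subset[0,1]^2$ be the open set of pairs $(s,\xi)$ obtained in this way.

For fixed $s$, the admissible $q$ include an open square of side $\rho_k$. The derivative of $\xi$ in the direction $(1,1)$ is
$$\frac{\beta+q_2s/q_1^2}{2\sqrt{q_2\beta}}\ge\frac{\beta+q_2(1-\beta)}{2\sqrt{q_2\beta}}\ge\max\Big\{\frac{\sqrt\beta}2,\sqrt{1-\beta}\Big\}\ge\frac13 .$$
Hence $R_k$ has area at least $\gamma_k\rho_k/3\ge c/D(\gamma_k)$. It remains to show that these sets are disjoint.

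A common point of $R_k$ and $R_l$ gives two budget lines $p,p'$ through $x^0=(s,\xi^2)$. By (2), one of $g^k,g^l$ buys more than $s$ of good 1 at $p$ and less at $p'$, and the other does the reverse. So $p\ne p'$, and we may assume $p_1>p_1'$ and $p_2<p_2'$. Let $g$ be the function with $g_1(p)>s>g_1(p')$. Then $g_2(p)<\xi^2<g_2(p')$, and
$$p'\cdot g(p)-1=(p'-p)\cdot(g(p)-x^0)<0,\qquad p\cdot g(p')-1=(p-p')\cdot(g(p')-x^0)<0 .$$
This contradicts $g\in\mathcal W$. $\square$

## 4. SUPERVISED LEARNING

The learner observes $m$ independent prices from an unknown distribution $\mathbb P$ on $\Gamma$, together with the values of an unknown $f\in\mathcal C$ at these prices. The error of a hypothesis $g$ is
$$er(g)=\mathbb E\,\|g(p)-f(p)\|_\infty^2 .$$
A hypothesis is *consistent* if it agrees with all the observations.

**DEFINITION 2.** *The sample complexity $m(\varepsilon,\delta)$ is the least $m$ for which some algorithm achieves $er(g)\le\varepsilon$ with probability at least $1-\delta$, for every $f\in\mathcal C$ and every $\mathbb P$. The algorithm may randomize and may return a function outside $\mathcal C$.*

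The next definition restates the vector valued dimension of [6].

**DEFINITION 3.** *Prices $p^1,\dots,p^N$ are $\gamma$-shattered if there are half spaces $H_k^{+1},H_k^{-1}\subset\mathbb R^d$ at Euclidean distance greater than $\gamma$ such that, for each $b\in\{\pm1\}^N$, some $f_b\in\mathcal C$ has $f_b(p^k)\in H_k^{b_k}$ for all $k$. The largest such $N$ is $\mathrm{fat}_{\mathcal C}(\gamma)$.*

## 5. LOWER BOUND

We add about $1/\gamma$ narrow strips of high curvature to a Cobb–Douglas expenditure function. Inside the strips there is room for many independent perturbations that preserve concavity.

**LEMMA 3.** *For $\gamma\le c$ there are $N\ge\max\{2,cD(\gamma)\}$ prices $p^k$ and demands $f_b\in\mathcal C$, $b\in\{\pm1\}^N$, such that $f_b(p^k)$ depends only on $b_k$, and its two values differ by more than $\gamma$ in the first coordinate. All budget shares of $f_b$ are within $C\gamma$ of $1/d$.*

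*Proof:* It suffices to obtain a difference of $c\gamma$ and then rescale $\gamma$. Let $\rho=\rho(\gamma)$.

*Construction.* Write $y=(p_1,\dots,p_{d-1})/p_d$ and $W_0(y)=(y_1\cdots y_{d-1})^{1/d}$. The Hessian of $W_0$ is negative definite. Let $U=[1,2]^{d-1}\times[\frac1{16},\frac18]$, and fix three smooth functions:

* a cutoff $\chi(y,t)\in[0,1]$, supported in the interior of $U$ and equal to $1$ on a smaller box $U'$;
* a probability density $\omega$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$;
* a function $\psi$, supported in $(-\frac14,\frac14)^d$, with $\psi(0)=0$ and $\partial_1\psi(0)=1$.

The function $1-(\gamma/\rho)\sum_{j\in\mathbb Z}\omega((y_1-j\gamma)/\rho)$ has period $\gamma$ and mean zero. It is therefore the second derivative of a periodic function $K$ with $|K|,|K'|\le C\gamma$.

For $z$ in the lattice $\gamma\mathbb Z\times(\sqrt{\gamma\rho}\,\mathbb Z)^{d-2}\times\rho\mathbb Z$, put
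$$\psi_z(y,t)=\psi\Big(\frac{y_1-z_1}{\rho},\frac{y_2-z_2}{\sqrt{\gamma\rho}},\dots,\frac{y_{d-1}-z_{d-1}}{\sqrt{\gamma\rho}},\frac{t-z_d}\rho\Big).$$
Keep those $z$ for which the support lies in $U'$. There are at least $cD(\gamma)$ of them. The supports are disjoint, and $K''=1-\gamma/\rho$ on each. For signs $b_z$ and a small constant $c_1$, define
$$W=W_0+P,\qquad P=c_1\chi K(y_1)+c_1^2\gamma\rho\sum_zb_z\psi_z,\qquad e(p,t)=t\,p_d\,W(y,t)$$
for all positive prices and all $t\ge0$. With $C$ independent of $c_1$,
$$|P|+|\nabla P|\le Cc_1\gamma,\qquad\|\nabla^2P\|\le Cc_1\gamma/\rho .\tag{3}$$

*Rationality.* Off the supports of the $\psi_z$, the second derivative of $P$ in a direction $\xi$ of the $y$ variables is at most $Cc_1|\xi|^2$, since $K''\le1$. On these supports it is at most
$$c_1(1-\gamma/\rho)\xi_1^2+Cc_1^2\big((\gamma/\rho)\xi_1^2+|\xi|^2\big),$$
which is again at most $Cc_1|\xi|^2$ when $c_1$ is small. Since $P$ vanishes outside $U$, a small $c_1$ makes $W$ concave in $y$. Then $e$ is concave and homogeneous of degree one in $p$. By (3), all its first partial derivatives are positive for $t>0$.

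Define $v(p,I)$ by $e(p,v)=I$. The ratio $v_{II}/v_I^2=-e_{tt}/e_t$ depends only on $(y,t)$ and vanishes outside $U$, so it is bounded. Hence $V=1-\exp(-\Lambda v)$ is concave and increasing in $I$ for large $\Lambda$. Let
$$u(x)=\inf_{p\gg0}V(p,p\cdot x).$$
This function is finite, concave, nondecreasing and upper semicontinuous. A finite concave function on a polyhedron is lower semicontinuous [13, Theorem 10.2], so $u$ is continuous.

Fix $p$ and let $t=v(p,1)$. On $B(p)$ we have $u(x)\le V(p,1)$, with equality exactly when $p'\cdot x\ge e(p',t)$ for all $p'$. By concavity and homogeneity, $x=\nabla_pe(p,t)$ is affordable and satisfies these inequalities. No other affordable bundle does, since the inequality is tight at $p'=p$ and $e$ is differentiable. Thus $f_b(p)=\nabla_pe(p,t)$ is rational.

*Stability.* For $l<d$, the budget share of good $l$ is
$$\frac{y_l\partial_lW}{W}=\frac1d+\frac{y_l\partial_lP-P/d}{W},$$
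and the shares sum to one. The last term vanishes unless $(y,v(p,1))\in U$. This confines $p$ to a fixed compact subset of $\Gamma$, on which $v(p,1)$ has gradient at most $C$. By (3), the function $f_b-q/d$ is bounded by $Cc_1\gamma$, and its derivative in $q$ is bounded by $Cc_1\gamma/\rho$. Between prices at distance $r$ it therefore varies by at most
$$Cc_1\gamma\min\{1,r/\rho\}\le Cc_1\gamma(r/\rho)^\nu=Cc_1Lr^\nu .$$
Since $r/d\le Lr^\nu/2$, a small $c_1$ gives (1).

*Separation.* The value $W(z)$ does not depend on $b$. Neither does the price with $y=(z_1,\dots,z_{d-1})$ and $p_d=1/(z_dW(z))$. At this price $t=z_d$, the demand depends only on $b_z$, and its first coordinate is a fixed number plus $b_zz_dc_1^2\gamma$. $\square$

**THEOREM 4.** *For $\gamma,\varepsilon,\delta\le c$,*
$$\mathrm{fat}_{\mathcal C}(\gamma)\ge cD(\gamma),\qquad m(\varepsilon,\delta)\ge c\big(D(\sqrt\varepsilon)+\varepsilon^{-1}\log(1/\delta)\big).$$

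*Proof:* The first bound is immediate from Lemma 3. For the second, take $\gamma=4\sqrt\varepsilon$, let $\mathbb P$ be uniform on the $N$ prices, and choose $b$ uniformly. If $m\le N/2$, at least $N/2$ prices are unobserved. Given the sample and the hypothesis, their signs are independent and fair. At each of them, at least one of the two signs makes the forecast wrong by more than $\gamma/2$. Hence $er(g)>\gamma^2/16=\varepsilon$ with probability at least $1/2$, and the same holds for some fixed $b$.

Next apply Lemma 3 at a constant scale $\gamma_0$, and take two demands that agree at $p^1$ and differ at $p^2$. Put mass $4\varepsilon/\gamma_0^2\le1/2$ on $p^2$ and the rest on $p^1$. The sample misses $p^2$ with probability at least $e^{-C\varepsilon m}$. In that event the error exceeds $\varepsilon$ for one of the two demands. So $2\delta\ge e^{-C\varepsilon m}$. $\square$

## 6. UPPER BOUNDS

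In Sections 6.1–6.3 we assume $d\ge3$ and bound the covering numbers of $\mathcal C$ in the supremum norm. Put $n=d-2$, $Q=[0,3]^n$ and $Q_0=[\frac12,2]^n$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$ and $e_1,\dots,e_n$ the standard basis. We quote two results.

* **John [9].** Every convex body $K\subset\mathbb R^n$ satisfies $\bar\xi+S\mathbb B\subset K\subset\bar\xi+nS\mathbb B$ for some point $\bar\xi$ and symmetric positive definite matrix $S$.
* **Bronshtein [7].** For $0<\epsilon\le1$, the convex functions on $\frac12\mathbb B$ that are bounded in absolute value by $2$ and are $16$-Lipschitz have an $\epsilon$-cover in the supremum norm of size at most $\exp(C\epsilon^{-n/2})$.

### 6.1 Chains and Frames

For $0<\kappa\le2$, a *$\kappa$-chain* is a family $(a_t,b_t)_{t\in[0,1]}$ of pairs of concave functions $Q\to[0,3+12n]$, with $a_0=b_0=0$, such that $a_t(\theta)$ and $b_t(\theta)$ are

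* jointly continuous in $(\theta,t)$;
* nondecreasing in $t$ and in every $\theta_l$;
* $2$-Lipschitz in every $\theta_l$, and $\kappa$-Lipschitz in $\theta_1$.

We call $t$ the *level* and write $\varphi_t=a_t+b_t$.

Fix a chain and a scale $0<\sigma\le\min\{\kappa,1\}$. To each $z=(\theta,t)\in Q_0\times[0,1]$ we attach an ellipsoid on which both functions are within $\sigma$ of being affine.

Let $A_1=-a_t/\sigma$, $A_2=-b_t/\sigma$ and $\Phi=A_1+A_2$, all extended by $+\infty$ outside $Q$. Choose supporting affine functions $\ell_j$ of $A_j$ at $\theta$, and let $\xi_0$ be the gradient of $\ell=\ell_1+\ell_2$. Let $\Phi^*$ be the convex conjugate of $\Phi$, and put
$$\ell^*(\xi)=\xi\cdot\theta-\Phi(\theta),\qquad\Psi=\Phi^*-\ell^*,\qquad K=\{\xi:\Psi(\xi)\le1\}.$$
The function $\Psi$ is finite, convex and nonnegative, and $\Psi(\xi_0)=0$. For $\xi\in K$ we have $\Phi(y)\ge\Phi(\theta)+\xi\cdot(y-\theta)-1$ for all $y$. Taking $y=\theta\pm e_l/2$ gives
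$$|\xi_1|\le4\kappa/\sigma,\qquad\|\xi\|_\infty\le6/\sigma\qquad(\xi\in K).\tag{4}$$
So $K$ is a convex body. Take $\bar\xi$ and $S$ from John's theorem and set $T=S^{-1}/(2n)$. Then $(\xi-\xi_0)\cdot Tv\le1$ for $\xi\in K$ and $v\in\mathbb B$.

For arbitrary $\xi$, convexity puts $\xi_0+(\xi-\xi_0)/\max\{1,\Psi(\xi)\}$ in $K$. Hence $(\xi-\xi_0)\cdot Tv\le1+\Psi(\xi)$. By biconjugation,
$$(\Phi-\ell)(\theta+Tv)=\sup_\xi\,[(\xi-\xi_0)\cdot Tv-\Psi(\xi)]\le1 .$$
We have shown
$$0\le\Phi-\ell\le1\ \text{ on }\theta+T\mathbb B,\qquad0\le\Phi^*-\ell^*\le1\ \text{ on }\bar\xi+S\mathbb B.\tag{5}$$
In particular $\theta+T\mathbb B\subset Q$, and $0\le A_j-\ell_j\le1$ there. By (4), $T\mathbb B\supset c\sigma\mathbb B$.

The *primal cell* of $z$ consists of the points of $\mathbb R^{n+1}$ within vertical distance $1$ of the graph of $\ell$ over $\theta+\frac12T\mathbb B$. The *dual cell* is defined in the same way from $\ell^*$ over $\bar\xi+\frac12S\mathbb B$.

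Let $G$ be the connected Lie group of maps
$$(v,\alpha_1,\alpha_2)\mapsto(M(v),\ \alpha_1+l_1(v),\ \alpha_2+l_2(v))$$
of $\mathbb R^{n+2}$, where $M,l_1,l_2$ are affine and $M$ has positive determinant. Fix a left invariant Riemannian metric on $G$; its closed balls are compact. The *frame* $F_z\in G$ is given by $M(v)=\theta+Tv$ and $l_j=\ell_j\circ M$. Objects attached to a second point $z'$ of the same chain carry primes.

**LEMMA 5.** *The distance between $F_z$ and $F_{z'}$ is at most $C$ in each of the following cases.*

1. *$\det T/\det T'\in[\frac12,2]$, and either the primal cells meet or the dual cells meet.*
2. *$z'$ lies in a sufficiently small neighborhood of $z$.*

*Proof:* Suppose first that $A_j\le A_j'+1$ on $Q$ for $j=1,2$, and that the primal cells or the dual cells meet. Consider
$$J(y,\xi)=\ell'(y)+\ell^*(\xi)-\xi\cdot y,$$
which is affine in each argument. By (5) and Fenchel's inequality, $J\ge-4$ on $(\theta'+T'\mathbb B)\times(\bar\xi+S\mathbb B)$. Also
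$$J(y,\xi_0)=\ell'(y)-\ell(y),\qquad J(\theta',\xi)=\ell^*(\xi)-\ell'^*(\xi).$$
If the primal cells meet above $y$, then $J(y,\bar\xi)=J(y,\xi_0)+(\bar\xi-\xi_0)\cdot(\theta-y)\le3$. If the dual cells meet above $\xi$, then $J(\theta',\xi)\le2$.

So the function $(v,w)\mapsto J(\theta'+T'v,\bar\xi+Sw)+4$ is nonnegative on $\mathbb B\times\mathbb B$, and is at most $7$ at some point of $\frac12\mathbb B\times\frac12\mathbb B$. A nonnegative affine function on $\mathbb B$ is at most four times its value at any point of $\frac12\mathbb B$. Applying this in each argument bounds the function by $112$ on $\mathbb B\times\mathbb B$, and so bounds its coefficients.

The terms involving $w$ are $Sw\cdot(\theta-\theta'-T'v)$. Hence $T^{-1}(\theta'-\theta)$ and $T^{-1}T'$ are bounded. Since $\xi_0\in\bar\xi+nS\mathbb B$, the difference $\ell'-\ell=J(\cdot,\xi_0)$ is bounded on $\theta'+T'\mathbb B$. On that ellipsoid
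$$\ell_j'\ge A_j'-1\ge A_j-2\ge\ell_j-2,$$
so each $\ell'_j-\ell_j$ is bounded there too. Thus all coefficients of $F_z^{-1}F_{z'}$ are at most $C$ in absolute value.

In case 1, monotonicity in $t$ gives $A_j\le A'_j$ after possibly exchanging $z$ and $z'$. The determinant condition then places $F_z^{-1}F_{z'}$ in a fixed compact subset of $G$. In case 2, continuity gives $|A_j-A_j'|\le1$ on $Q$, and the primal cells meet above $\theta'$. The argument then applies in both orders. It bounds $F_z^{-1}F_{z'}$ and its inverse, with the same conclusion. $\square$

### 6.2 Two Combinatorial Lemmas

A *chart* is a triple $(E,\hat a,\hat b)$, where $\hat a,\hat b$ are real functions on $E\subset Q$. Given an accuracy $h$, the chart *represents* level $t$ of a chain if $|\hat a-a_t|\le h$ and $|\hat b-b_t|\le h$ on $E$. An *atlas* is a finite set of charts.

**LEMMA 6.** *There is a constant $c_0\in(0,\frac12]$ with the following property. Let $0<h\le\sigma\le\min\{\kappa,1\}$ and $0<\eta\le1$. There is a collection of at most*
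$$\exp\big(C\sqrt\kappa\,\eta^{-n-1}\sigma^{-1}h^{-n/2}\big)$$
*atlases such that, for every $\kappa$-chain, one of them satisfies:*

(a) *each chart represents some level;*

(b) *for each $(\theta,t)\in Q_0\times[0,1]$, some chart has $E\supset\theta+c_0\sigma\mathbb B$ and represents a level $t'$ with $0\le\varphi_{t'}-\varphi_t\le\eta\sigma$ on $E$.*

*Proof:* Fix a maximal $\epsilon_0$-separated set $\mathcal N\subset G$, where $\epsilon_0$ is a small constant, and a rule that rounds each element of $G$ to a point of $\mathcal N$ within distance $\epsilon_0$. By left invariance and comparison of volumes, every ball of constant radius contains at most $C$ points of $\mathcal N$. For a given chain, let $\mathcal U\subset\mathcal N$ be the set of rounded frames.

*The size of $\mathcal U$.* Consider the points $z$ with $2^j\le\det T<2^{j+1}$. Their primal cells have volume at least $c2^j$ and lie in a common box of volume $C/\sigma$. Their dual cells have volume at least $c2^{-j}$ and, by (4), lie in a common box of volume $C\kappa\sigma^{-n-1}$. Take a maximal set of such points with pairwise disjoint primal cells and pairwise disjoint dual cells. Its size is at most
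$$C\min\{2^{-j}\sigma^{-1},\ 2^j\kappa\sigma^{-n-1}\}.$$
By Lemma 5(1), every frame with determinant in this range is within distance $C$ of the frame of a selected point. Summing the two geometric series over $j\in\mathbb Z$ gives
$$|\mathcal U|\le N_0:=\lceil C\sqrt\kappa\,\sigma^{-1-n/2}\rceil .$$

*The number of possible sets $\mathcal U$.* Join two points of $\mathcal N$ when their distance is at most $2\epsilon_0$ plus the constant of Lemma 5. This graph has degree at most $C$. Consider its restriction to $\mathcal U$. By Lemma 5(2), the component containing the rounded frame of $z$ is a locally constant function of $z$. Since $Q_0\times[0,1]$ is connected, $\mathcal U$ is connected.

All chains agree at level $0$, so we can make the same choices there for all of them. Then every $\mathcal U$ contains a common vertex. A walk of at most $2N_0$ steps from this vertex around a spanning tree specifies $\mathcal U$. There are therefore at most $\exp(CN_0)$ possible sets.

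*Charts.* Say that $F=(M,l_1,l_2)\in G$ *fits* level $t$ if $M(\frac34\mathbb B)\subset Q$ and the normalized functions
$$-a_t\circ M/\sigma-l_1,\qquad-b_t\circ M/\sigma-l_2$$
are bounded in absolute value by $2$ on $\frac34\mathbb B$. Being convex, they are then $16$-Lipschitz on $\frac12\mathbb B$. Put $E_F=M(\frac12\mathbb B)$.

The rounded frame of $z=(\theta,t)$ is $F=F_zF_0$, with $F_0$ within $\epsilon_0$ of the identity. For small $\epsilon_0$, (5) shows that $F$ fits $t$, and $E_F\supset\theta+\frac14T\mathbb B\supset\theta+c_0\sigma\mathbb B$.

For $F\in\mathcal U$, the levels that $F$ fits form a compact set. On this set, the integral over $\frac12\mathbb B$ of the sum of the normalized functions is continuous and bounded by $C$. Cover its range by at most $C\eta^{-n-1}$ closed intervals of length $c\eta^{n+1}$. For each interval that is attained, select the largest level attaining it.

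The sums at two levels differ by a $64$-Lipschitz function of constant sign. If this difference exceeds $\eta$ in absolute value anywhere on $\frac12\mathbb B$, its integral is at least a constant times $\eta^{n+1}$ in absolute value. So for small $c$, each fitted level $t$ has a selected level $t'\ge t$ with $\varphi_{t'}-\varphi_t\le\eta\sigma$ on $E_F$.

At every selected level, replace the two normalized functions by members of a fixed Bronshtein cover of radius $h/\sigma$. Undoing the normalization gives a chart on $E_F$ that represents this level. The resulting atlas satisfies (a) and (b). Given $\mathcal U$, there are at most $\exp(CN_0\eta^{-n-1}(\sigma/h)^{n/2})$ possible atlases, which proves the bound. $\square$

We now use atlases to compare $a_t$ with $b_t$. Let $0<H\le\tau\le\lambda/4$ and $\lambda\le1$, and put $Z=Q_0\times[\tau,2]\times\mathbb R$. A chain *gives the sign* $\iota\in\{\pm1\}$ to $(\theta,r,w)\in Z$ if
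$$\iota\,\big(a_t(\theta')-b_t(\theta')-w\big)\ge H\tag{6}$$
for all $t$ and $\theta'$ such that $\theta'\in\theta+[-\tau/\lambda,\tau/\lambda]e_1$ and $|\varphi_t(\theta')-r|\le\tau$. Some points may receive no sign. The factor involving $\lambda$ in the next lemma will let us sum over arbitrarily large prices.

**LEMMA 7.** *There is a collection of at most $\exp(C\lambda^{1/(2d)}\tau^{-1}H^{-n/2})$ rules $Z\to\{\pm1\}$ such that, for every $2$-chain with $\varphi_1\ge3$, one rule agrees with all the signs given by the chain.*

*Proof:* Let $\kappa=\lambda^{1/(n+2)}$ and $h=H/16$. Flatten the chain by setting
$$\tilde a_t(\theta)=\max\{a_t(\theta+\mu e_1)-\kappa\mu:\ \mu\ge0,\ \theta+\mu e_1\in Q\},$$
and define $\tilde b_t$ likewise. Partial maximization preserves concavity, and along $e_1$ this operation replaces slopes above $\kappa$ by $\kappa$. The remaining properties are inherited, so the result is a $\kappa$-chain. Moreover $\tilde a_t(\theta)=a_t(\theta)$ whenever the left derivative of $a_t$ in $\theta_1$ at $\theta$ is at most $\kappa$, and similarly for $b_t$.

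Apply Lemma 6 twice. The first atlas is for the original chain, with $\sigma=\tau/\lambda$ and $\eta=c_0\kappa$. The second is for the flattened chain, with $\sigma=\tau$ and $\eta=1/8$. The logarithm of the number of pairs of atlases is at most
$$C(\kappa^{-n-1}\lambda+\sqrt\kappa)\,\tau^{-1}h^{-n/2}\le C\lambda^{1/(2d)}\tau^{-1}H^{-n/2}.$$
Each pair defines a rule at $(\theta,r,w)$, with all choices fixed in advance:

1. If some chart of the first atlas has $|\hat a+\hat b-r|\le3\tau/4$ at a point of $E$ on the segment $\theta+[-\tau/\lambda,\tau/\lambda]e_1$, return the sign of $\hat a-\hat b-w$ at that point.
2. Otherwise, if some chart of the second atlas has $\theta\in E$ and $|\hat a+\hat b-r|\le\tau/4$ at $\theta$, return the sign of $\hat a-\hat b-w$ at $\theta$.
3. Otherwise return $1$.

Suppose the chain gives the point a sign. If step 1 applies, its answer is correct by (a) and (6), because $2h=H/8\le\tau/8$.

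Suppose step 1 does not apply. The levels with $|\varphi_t(\theta)-r|\le\tau/2$ form an interval $I$, at whose ends $\varphi_t(\theta)$ equals $r-\tau/2$ and $r+\tau/2$. We claim that for $t\in I$ the left derivative of $\varphi_t$ in $\theta_1$ at $\theta$ is at most $\kappa$. If not, take the chart and level $t'$ that (b) provides in the first atlas. By concavity,
$$\varphi_{t'}(\theta-c_0\sigma e_1)\le\varphi_t(\theta)-\kappa c_0\sigma+\eta\sigma=\varphi_t(\theta)\le\varphi_{t'}(\theta).$$
So $\varphi_{t'}$ takes the value $\varphi_t(\theta)$ between these two points. Step 1 would apply there, which proves the claim.

Both $a_t$ and $b_t$ are nondecreasing, so each has left derivative at most $\kappa$. The flattened and original chains therefore agree at $\theta$ for all $t\in I$. Property (b), applied at a level with $\varphi_t(\theta)=r$, shows that step 2 applies. Any chart it uses represents a level $t'$ with $|\tilde a_{t'}(\theta)+\tilde b_{t'}(\theta)-r|<\tau/2$. Monotonicity in the level forces $t'\in I$, and (6) shows that the answer is correct. $\square$

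### 6.3 Quantization

**THEOREM 8.** *Let $d\ge3$ and $0<\gamma\le1$. Then $\mathcal C$ can be partitioned into at most $\exp(CD(\gamma))$ sets of diameter at most $\gamma$ in the norm $\sup_p\|f(p)\|_\infty$.*

*Proof:* It suffices to obtain diameter $8\gamma$ for $\gamma\le1/4$. Let $\rho=\rho(\gamma)$ and $\Gamma_0=\{p:q\in[2\rho,1-2\rho]^d\}$.

Fix a good $i$, a threshold $s\in\gamma\mathbb Z\cap[0,1]$, and a dyadic box $\prod_l(\lambda_l/2,\lambda_l]$ with $\lambda_l\in\{1,\frac12,\frac14,\dots\}$. Let $X$ be the set of $p\in\Gamma_0$ with $q$ in this box and $q_i\ge s+2\gamma$. We ignore triples for which $X$ is empty. For $f\in\mathcal C$, call $p\in X$ *high* if $f_i(p)\ge s+2\gamma$ and *low* if $f_i(p)\le s-\gamma$. We show that a rule from Lemma 7 separates the high prices from the low ones.

*Coordinates.* Renumber the goods so that $i=d$ and $\lambda_1=\min_{l<d}\lambda_l$. Put
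$$\mu=q_{d-1}/\lambda_{d-1},\qquad\theta_l=\mu\lambda_lp_l\quad(l\le n),$$
$$\alpha=\mu(1-sp_d),\qquad\beta=\mu(1-(s+\gamma)p_d),\qquad r=\alpha+\beta,\qquad w=\alpha-\beta,$$
and
$$\operatorname{cost}(\theta,x)=x_{d-1}/\lambda_{d-1}+\sum_{l\le n}\theta_lx_l/\lambda_l .$$
A bundle with $x_d=s$ is affordable exactly when its cost is at most $\alpha$. For $x_d=s+\gamma$ the corresponding bound is $\beta$. The price is recovered from $(\theta,r,w)$ by
$$\pi=\frac{\lambda_dw}\gamma,\quad\mu=\frac r2+\frac{2s+\gamma}{2\lambda_d}\pi,\quad q_l=\frac{\lambda_l\mu}{\theta_l}\ \ (l\le n),\quad q_{d-1}=\lambda_{d-1}\mu,\quad q_d=\frac{\lambda_d\mu}\pi .$$
On $X$ we have $\theta\in Q_0$, $\pi\in[\frac12,2]$ and $\mu\in[\frac12,1]$. Also $\lambda_d\ge s+2\gamma$, and $\lambda_l\ge2\rho$ for all $l$.

Set $\tau=c_2\rho$, $H=\gamma\tau/\lambda_d$ and $\lambda=\lambda_1$. A *neighbor* of $p\in X$ is obtained by changing $\theta_1$, $r$ and $w$ by at most $\tau/\lambda$, $\tau$ and $H$ respectively. This changes $\pi$ by at most $\tau$, $\mu$ by at most $2\tau$, and each $q_l$ by at most $C\tau$. Choose the constant $c_2$ so that $C\tau\le\rho$ and $\tau\le\lambda/4$. Every neighbor $p'$ then satisfies
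$$q'\in[\rho,1-\rho]^d,\qquad q_l'\le2\lambda_l,\qquad q'_d\ge s+\gamma,\qquad0\le\beta'\le\alpha'\le2 .$$
In particular $r-\tau\ge0$, so $(\theta,r,w)\in Z$.

*The chain of a demand.* Let $f\in\mathcal C$ have utility $u$, and take $\zeta$ from Lemma 1. Define
$$a_t(\theta)=\min\Big\{\operatorname{cost}(\theta,x)+\tfrac2\zeta\,(t-u(x))_+:\ x_d=s,\ \ 0\le x_l\le2\lambda_l\ \ (l<d)\Big\}.$$
Define $b_t$ in the same way with $x_d=s+\gamma$. These are minima of affine functions of $\theta$ with slopes in $[0,2]^n$. They are jointly continuous and nondecreasing in $t$, vanish at $t=u(0)$, and tend to infinity with $t$. Run $t$ from $u(0)$ until $a_t(0)+b_t(0)=3$. After reparametrization this is a $2$-chain with $\varphi_1\ge3$.

Let $p$ be high and $p'$ a neighbor, so that $f_d(p')\ge s+\gamma$. We claim that
$$a_t(\theta')\le\alpha'\quad\Longrightarrow\quad b_t(\theta')\le\beta'.\tag{7}$$
Under the left inequality, a minimizer $x$ for $a_t(\theta')$ is affordable, and $u(x)\ge t-\zeta$ because $\alpha'\le2$. Lemma 1 gives an affordable $x'$ with $x'_d=s+\gamma$ and $u(x')\ge t$. It satisfies $x'_l\le q'_l\le2\lambda_l$, which proves (7).

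Now suppose (6) fails with $\iota=1$ at some $\theta'$ and $t$. The neighbor with coordinates $(\theta',\varphi_t(\theta'),w+H)$ then has $a_t(\theta')<\alpha'$ and $b_t(\theta')>\beta'$, contrary to (7). So high prices receive the sign $1$.

At a neighbor of a low price we have $f_d(p')\le s$, and Lemma 1 gives the converse implication to (7). The same argument with $w-H$ shows that low prices receive the sign $-1$.

*Counting.* By Lemma 7, the logarithm of the number of rules needed for this good, threshold and box is at most
$$C\lambda_1^{1/(2d)}\lambda_d^{n/2}\rho^{-1}(\gamma\rho)^{-n/2}\le C\big(\min_l\lambda_l\big)^{1/(2d)}\gamma D(\gamma)\le C\gamma D(\gamma)\prod_l\lambda_l^{1/(2d^2)}.$$
The last product has a finite sum over all dyadic boxes. There are $d$ goods and at most $1+1/\gamma$ thresholds. Assign to each $f$ one correct rule for every triple. This partitions $\mathcal C$ into at most $\exp(CD(\gamma))$ sets.

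Let $f,g$ lie in the same set, and suppose $g_i(p)>f_i(p)+4\gamma$ for some $p\in\Gamma_0$. Choose a threshold $s\in[f_i(p)+\gamma,f_i(p)+2\gamma)$. Then $q_i\ge g_i(p)>s+2\gamma$, so $p$ is high for $g$ and low for $f$. This is impossible, since they share their rules. Thus $\|f-g\|_\infty\le4\gamma$ on $\Gamma_0$. Every price is within $2\rho$ of $\Gamma_0$, so (1) gives $\|f-g\|_\infty\le8\gamma$ on $\Gamma$. $\square$

### 6.4 Upper Bound on the Sample Complexity

**THEOREM 9.** *Let $d\ge2$ and $0<\varepsilon,\delta\le1/2$, and suppose $m\ge C(D(\sqrt\varepsilon)+\varepsilon^{-1}\log(1/\delta))$. For every $f\in\mathcal C$ and every $\mathbb P$, with probability at least $1-\delta$, all consistent $g\in\mathcal C$ have $er(g)\le\varepsilon$.*

*Proof:* *The case $d\ge3$.* Let $\gamma_j=2^{-j}$, and let $k$ be least with $4\gamma_k^2\le\varepsilon/2$. For $1\le j\le k$, choose a representative $g_0$ from each set of the partition at scale $\gamma_j$, and consider $\{p:\|g_0(p)-f(p)\|_\infty>\gamma_j\}$. By Theorem 8 and a union bound, with probability at least $1-2^{-j}\delta$, each such set that misses the sample has measure at most $(CD(\gamma_j)+\log(1/\delta))/m$.

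If $g$ is consistent, the set attached to its representative misses the sample. It also contains every $p$ with $\|g(p)-f(p)\|_\infty>2\gamma_j$. So with probability at least $1-\delta$, every consistent $g$ satisfies
$$er(g)\le4\gamma_k^2+\sum_{j=1}^k16\gamma_j^2\,\frac{CD(\gamma_j)+\log(1/\delta)}m\le\frac\varepsilon2+\frac{C(\varepsilon D(\sqrt\varepsilon)+\log(1/\delta))}m .$$
The last step uses the geometric growth of $\gamma_j^2D(\gamma_j)$ for $d\ge3$.

*The case $d=2$.* For a finite list $P$ of prices, let $\Delta_P(p)\in[0,1]$ be the maximum of $\|g(p)-f(p)\|_\infty$ over those $g\in\mathcal W$ that agree with $f$ on $P$. Compactness of $\mathcal W$ makes this upper semicontinuous in $(P,p)$, hence measurable.

Given $p^1,\dots,p^t$, let $w_k$ be its value at $p^k$ when $P$ consists of the other $t-1$ prices. Divide the indices with $w_k>0$ into four groups, according to the coordinate and sign of a maximal deviation. Lemma 2 applies to each group, with $s_k$ at the midpoint of the deviation and $\gamma_k=w_k/2$. Hence $\sum_{w_k>0}1/D(w_k)\le C$. Since $w^2D(w)$ is nonincreasing, separating the terms with $w_k\le\sqrt\varepsilon$ gives
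$$\sum_kw_k^2\le t\varepsilon+C\varepsilon D(\sqrt\varepsilon).\tag{8}$$

We pass to high probability by the forward and backward martingale argument of Aden-Ali et al. [1]. Let $P_t$ be the first $t$ sampled prices, $X_t=\Delta_{P_{t-1}}(p^t)^2$ and $R_t=\int\Delta_{P_t}^2\,d\mathbb P$. All sums below run over $m/2<t\le m$.

Condition on the unordered list $P_t$ and on $p^{t+1},\dots,p^m$. This fixes $X_{t+1},\dots,X_m$, and by (8) the conditional mean of $X_t$ is at most $\varepsilon+C\varepsilon D(\sqrt\varepsilon)/t$. Using $e^x\le1+2x$ on $[0,1]$ and iterating,
$$\mathbb E\exp\Big(\sum X_t\Big)\le\exp\big(C\varepsilon(m+D(\sqrt\varepsilon))\big).$$
In the forward direction, the mean of $X_t$ given $P_{t-1}$ is $R_{t-1}$. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb E\exp\big(\sum(R_{t-1}/2-X_t)\big)\le1$.

Apply Markov's inequality to both bounds, and note that $R_t$ is nonincreasing. With probability at least $1-\delta$,
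$$\frac m4R_m\le\frac12\sum R_{t-1}\le C\varepsilon(m+D(\sqrt\varepsilon))+2\log(2/\delta).$$
Every consistent $g$ therefore has $er(g)\le R_m\le C\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

## 7. LEARNING FROM REVEALED PREFERENCE

We can now state the main result.

**THEOREM 10.** *Fix $d\ge2$ and $0<\nu\le1$. For all $L\ge1$ and $0<\gamma,\varepsilon,\delta\le c$,*
$$\mathrm{fat}_{\mathcal C}(\gamma)=\Theta\Big(L^{\frac d{2\nu}}\gamma^{-\frac{d(1+\nu)}{2\nu}}\Big),\qquad m(\varepsilon,\delta)=\Theta\Big(L^{\frac d{2\nu}}\varepsilon^{-\frac{d(1+\nu)}{4\nu}}+\frac{\log(1/\delta)}\varepsilon\Big),$$
*with constants depending only on $d$ and $\nu$. Every algorithm that returns a consistent member of $\mathcal C$ attains this order. In particular, for $L$-income-Lipschitz rational demands,*
$$\mathrm{fat}_{\mathcal C}(\gamma)=\Theta\Big(\big(\sqrt L/\gamma\big)^d\Big),\qquad m(\varepsilon,\delta)=\Theta\Big((L/\varepsilon)^{d/2}+\frac{\log(1/\delta)}\varepsilon\Big).$$

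*Proof:* By Theorems 4 and 9, it remains to bound the size $N$ of a $\gamma$-shattered set.

If $d\ge3$, the $2^N$ witnessing functions are pairwise more than $\gamma/\sqrt d$ apart in the supremum norm. Theorem 8 gives $N\le CD(\gamma)$.

If $d=2$, the half spaces at $p^k$ cut the budget line in two pieces at distance greater than $\gamma$. In one coordinate these pieces lie on opposite sides of some $s_k$, with margin $\gamma/3$. At least $N/2$ of the prices share this coordinate. For each of them, choose a witness that is above the threshold at that price and below the thresholds at the others. Lemma 2 gives $N\le CD(\gamma)$. $\square$

The covering bound also settles the case of noisy purchases when there are at least three goods.

**COROLLARY 11.** *Let $d\ge3$. Suppose the learner observes independent pairs $(p,x)$ with $x\in B(p)$ and $\mathbb E[x\mid p]=f(p)$, where $f\in\mathcal C$ and the noise is otherwise arbitrary. For $\varepsilon,\delta\le c$, the sample complexity of achieving $er(g)\le\varepsilon$ is $\Theta\big((D(\sqrt\varepsilon)+\log(1/\delta))/\varepsilon\big)$.*

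*Proof:* Run least squares over representatives of the partition in Theorem 8. The variable $Y_g=|g(p)-x|^2-|f(p)-x|^2$ is bounded, has mean $\mathbb E|g-f|^2\ge er(g)$, and has variance at most $C\,\mathbb EY_g$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ each sample mean is within $\mathbb EY_g/2+\beta$ of $\mathbb EY_g$, where $\beta=C(D(\gamma)+\log(1/\delta))/m$. Some representative has $\mathbb EY_g\le d\gamma^2$, so the minimizer has error at most $3d\gamma^2+4\beta$. Take $\gamma=c\sqrt\varepsilon$.

For the lower bound, use Lemma 3 with $\gamma^2=32\varepsilon$, the uniform distribution on its prices, and uniform signs. Let the consumer spend her whole income on one good, chosen with probability equal to its budget share under $f_b$. Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $Cm\gamma^2/N$. If $m\le cN/\gamma^2$, Pinsker's inequality shows that any estimate of that sign is wrong with probability at least $1/4$.

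Estimate each sign by the demand value nearer to the forecast. With probability at least $1/8$, at least $N/8$ estimates are wrong, and then $er(g)>\gamma^2/32=\varepsilon$. The confidence term follows from Theorem 4. $\square$

## 8. FUTURE RESEARCH

Our bounds concern sample size, and we make no claim about running time. Afriat's construction is efficient, but the demand it produces need not satisfy (1), so Theorem 9 does not apply to it. Can the optimal sample size be attained in time polynomial in the sample? We have also left open how the best constants depend on $d$.

For two goods, the upper bounds hold for the larger class $\mathcal W$, so the weak axiom accounts for the entire gain. For three or more goods our proof uses a utility function. It would be interesting to know whether the weak axiom alone still replaces $L$ by $\sqrt L$.
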